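# Overspending to Learn: Optimal Dimension-Free Semi-Bandit Ratios for Higher-Order DR-Submodular Maximization with Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of a stochastic monotone DR-submodular utility under a stochastic long-term budget, when only a noisy gradient at the played action is observed. Nie, Aggarwal and Quinn obtained ratio $1/2$ in this model. We determine how far this ratio can be raised, with bounds independent of the dimension, when the differences of the mean utility alternate in sign up to order $m$. Their class is $m=2$. There are two thresholds:

$$\alpha_m=1-\Big(1+\frac1{m-1}\Big)^{-(m-1)},\qquad \beta_m=1-\Big(\sum_{j=0}^{m-1}\frac1{j!}\Big)^{-1}.$$

The ratio $\alpha_m$ is attainable on every convex action set with $\tilde{\mathcal O}(\sqrt T)$ regret and violation. On up-closed action sets, such as those given by minimum-spend requirements, occasional overspending attains every ratio below $\beta_m$ with sublinear regret and violation. No larger ratio than $\beta_m$ is attainable. Between the thresholds, without a Slater assumption, $\mathcal O(\sqrt T)$ regret forces linear violation. For $m=3$, known costs and any ratio in $(5/9,3/5)$, the optimal regret on up-closed sets with violation $1\le V=o(T)$ is $\Theta(T/\sqrt V)$. The lower bounds use noisy gradients in dimension $\Theta(T^3)$.

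## 1 Introduction

In online resource allocation, a learner repeatedly divides a resource among several options and learns from the outcome. The utility often has diminishing returns without being concave, which is modeled by DR-submodularity. The fraction of the optimum that can be guaranteed then depends on where gradients are observed. Gradients between the origin and the action give $1-1/e$ [21]. With *semi-bandit feedback*, meaning the gradient at the action alone, gradient ascent gives $1/2$ on a general convex set [10].

Budgets often need to hold only over the whole horizon. Consider an advertiser whose contracts impose a minimum purchase in each round. The advertiser can never experiment with buying less, but can occasionally buy more. Nie, Aggarwal and Quinn [12] introduced the stochastic semi-bandit version of this problem. They proved $\frac12$-regret $\mathcal O(\sqrt T)$ with constraint violation $\mathcal O(T^{3/4})$.

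In this paper, we ask whether constraint violation can be exchanged for a better ratio. In our hard instances, an extra $o(T)$ of budget buys only $o(T)$ of extra reward, so any gain must come from what the learner observes while overspending. For DR-submodular utilities in general, there is no gain. This changes as soon as the third derivatives are nonnegative. We treat every order of the *$m$-alternating* hierarchy, in which first derivatives are nonnegative, second derivatives nonpositive, third derivatives nonnegative, and so on up to order $m$.

**Our Contributions:** The thresholds $\alpha_m$ and $\beta_m$ arise from $1-1/e$ by replacing $e$ with its two classical approximations. By the binomial theorem, $\alpha_m<\beta_m$ for $m\ge3$.

| $m$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_m$ | $1/2$ | $5/9$ | $37/64$ | $369/625$ | $1-1/e$ |
| $\beta_m$ | $1/2$ | $3/5$ | $5/8$ | $41/65$ | $1-1/e$ |

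1. On up-closed action sets, $\beta_m$ is the exact threshold for dimension-free sublinear regret and violation (Theorems 2 and 4). The algorithm combines gradients observed above its current point, using weights of both signs when $m\ge 3$.
2. If the learner may never overspend a known budget, or if the action set is an arbitrary convex set, the exact dimension-free threshold is $\alpha_m$ (Theorems 1 and 3, Remarks 1 and 2).
3. Between the thresholds, violation $V=o(T)$, with $V\ge1/T$, forces worst-case regret $\Omega(T^{3/4}V^{-1/4})$. Thus $\alpha_m$ is the best ratio compatible with the rates of [12]. For $m=3$ and $V\ge1$ we prove the tight bound $\Omega(T/\sqrt V)$.

**Regarding the scope of the lower bounds:** They hold for randomized learners with unlimited computation. They exclude guarantees that depend at most polylogarithmically on the dimension, as those of [12] do. They do not exclude polynomial dependence on the dimension, or better results with exact gradients. As in [12], no Slater condition is assumed.

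*Table 1: Semi-bandit results for $m$-alternating utilities. Logarithmic factors are suppressed. The ranges of $V$ are given in the theorems.*

| Reference | Order | Region | Approx. | Regret | Con. Viol. |
|---|---|---|---|---|---|
| [12] | $m\ge2$ | general | $1/2$ | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| Theorem 1 | $m\ge2$ | general | $\alpha_m$ | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T)$ |
| Theorem 2 | $m\ge2$ | up-closed | $<\beta_m$ | $\mathcal O(T/\sqrt V)$ | $\mathcal O(V)$ |
| Theorem 3(a) | $m\ge3$ | up-closed | $>\alpha_m$ | $\Omega(T^{3/4}V^{-1/4})$ | $\le V$ |
| Theorem 3(b) | $m=3$ | up-closed | $>5/9$ | $\Omega(T/\sqrt V)$ | $\le V$ |
| Theorem 4 | $m\ge2$ | up-closed | $>\beta_m$ | $\Omega(T)$ | $o(T)$ |

## 2 Related Works

**Online DR-submodular Maximization with Long-Term Constraints.** Stochastic budgets were studied in [16, 17], with ratio $1-1/e$, a feasible origin and $\sqrt T$ gradient queries per round. The work [12] reduced this to one query, using the regularized Lagrangian of [11]. Sarkar, Mukhopadhyay and Sinha [18] treat adversarial costs with a logarithmically inflated budget. Our treatment of the unknown cost vector is standard optimism, as in [1, 16], and playing a query point once per epoch follows [13]. In particular, the case $m=2$ of Theorem 1 is a routine improvement of [12].

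**Feasible Queries.** The closest lower bound is due to Pedramfar and Aggarwal [14]. They prove the query form of a conjecture from [15]: with feasible queries on general convex sets, $1/2$ is optimal for monotone DR-submodular functions. Their result allows exact local oracles and exponentially many queries, so it holds in a stronger oracle model than ours. Like Vondrák's symmetry gap [19], it hides a set of coordinates by making the function exactly symmetric on a region. That modification controls only the first two orders of derivatives. We also hide a set of coordinates, but in general we cancel only the low-order dependence on it and let noise conceal the rest. This idea is related to pairwise independence in hardness of approximation [2] and to the information exponent [3].

**Higher-Order Diminishing Returns.** Alternating functions go back to Choquet [5]. Chen et al. [4] call the set-function version AD-$m$. They show that influence spread inherits it from the local threshold functions on acyclic networks. The factor $1-x_i$ in our algorithm comes from measured continuous greedy [7]. For coverage functions, the limit $m\to\infty$ of Lemma 1 also follows from the concavity of Poisson rounding [6]. Lemma 2 can be viewed as a truncated Taylor extrapolation of the non-oblivious gradient of [8, 21]. The proof of Lemma 1 uses Williamson's representation by truncated powers [20].

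## 3 Preliminaries

### 3.1 Notations

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is Euclidean projection. The order $\preceq$, the product $\circ$, and quotients and exponentials of vectors are coordinatewise. We write $u_+=\max\{u,0\}$. The domain is a box $\mathcal X=\prod_{i=1}^d[0,a_i]$ with all $a_i>0$.

### 3.2 Function Properties

A *coordinate difference* of $f$ is a function $\mathbf x\mapsto f(\mathbf x+h\mathbf e_i)-f(\mathbf x)$ with $h>0$. A *difference of order $j$* is obtained by $j$ such operations, with any steps and with repeated coordinates allowed.

**Alternation.** A function is *$m$-alternating* if, for $1\le j\le m$, every difference of order $j$ times $(-1)^{j-1}$ is nonnegative wherever it is defined. For smooth functions, this is the same sign condition on all partial derivatives of order $j$.

A $C^1$ function is $2$-alternating exactly when it is monotone and DR-submodular. The applications in [12, Appendix H] are coverage, facility location and budget allocation. Their usual continuous objectives are nonnegative combinations of functions $1-\prod_{i\in A}(1-x_i)$ on the unit cube, or of functions $1-e^{-\langle\mathbf c,\mathbf x\rangle}$ with $\mathbf c\succeq\mathbf0$. They are therefore $m$-alternating for every $m$.

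### 3.3 Alternating Functions

Define the *damped gradient* and, for $s\ge1$, the *overshoot* of $\mathbf x$ by

$$\mathcal Df(\mathbf x)=(\mathbf 1-\mathbf x/\mathbf a)\circ\nabla f(\mathbf x),\qquad x^{[s]}_i=a_i\big(1-(1-x_i/a_i)^s\big).$$

Then $\mathbf x^{[1]}=\mathbf x$ and $\mathbf x\preceq\mathbf x^{[s]}\in\mathcal X$. In the next two lemmas, $m\ge2$ and $f:\mathcal X\to\mathbb R_+$ is $C^1$ and $m$-alternating.

**Lemma 1.** *For all $\mathbf x,\mathbf y\in\mathcal X$,*

$$\alpha_mf(\mathbf y)-f(\mathbf x)\le(1-1/m)\langle\mathcal Df(\mathbf x),\mathbf y-\mathbf x\rangle.$$

**Lemma 2.** *Let $\theta\in(0,1]$ and let $S$ be uniform on $[1,1+\theta]$. There is a polynomial $\kappa$, depending only on $m$ and $\theta$, such that for all $\mathbf x,\mathbf y\in\mathcal X$,*

$$\frac{\beta_m}{1+\theta}f(\mathbf y)-f(\mathbf x)\le\big\langle\mathbb E[\kappa(S)\mathcal Df(\mathbf x^{[S]})],\mathbf y-\mathbf x\big\rangle.$$

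The proofs are in Appendices A and B, and $\kappa$ is given explicitly in (9).

An example shows why overshooting helps. Take $f(u,v)=1-(1-u)(1-v/3)^2$ on $[0,1]\times[0,3]$, and suppose that both the minimum spend and the budget for $u+v$ equal $1$. The optimum is $f(1,0)=1$, whereas $f(0,1)=5/9$. At the point $(0,s)$,

$$\partial_uf-\partial_vf=(1-s/3)(1-s)/3.$$

The gradient favors the right coordinate for $s<1$, which is forbidden. It is neutral at $s=1$ and favors the wrong coordinate for $1<s<3$. This last signal becomes useful when it is given a negative weight.

## 4 Problem Statement

We use the model of [12]. In round $t\in[T]$, the learner plays $\mathbf x_t$ in a known set $\mathcal K$. It then observes a reward $f_t(\mathbf x_t)$, a gradient estimate $\tilde\nabla f_t(\mathbf x_t)$ and a cost vector $\mathbf p_t$. The functions $f_t$ are i.i.d. with mean $f$, and the total budget is $bT$.

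**Assumption 1.** The set $\mathcal K\subseteq\mathcal X$ is convex and compact, and $\|\mathbf a\|\le r$.

**Assumption 2.** The mean $f:\mathcal X\to\mathbb R_+$ is $C^1$ and $m$-alternating, with $m\ge2$.

**Assumption 3.** The vectors $\mathbf p_t\succeq\mathbf0$ are i.i.d. with mean $\mathbf p$, and $\|\mathbf p_t\|\le P$. The set $\mathcal K^*=\{\mathbf x\in\mathcal K:\langle\mathbf p,\mathbf x\rangle\le b\}$ is nonempty.

**Assumption 4.** Given the past and $\mathbf x_t$, the estimate $\tilde\nabla f_t(\mathbf x_t)$ has mean $\nabla f(\mathbf x_t)$. Its norm is at most $G$.

We call $\mathcal K$ *up-closed* if $\mathbf x\in\mathcal K$ and $\mathbf x\preceq\mathbf y\in\mathcal X$ imply $\mathbf y\in\mathcal K$.

**Definition 1.** Let $\mathbf x^*$ maximize $f$ over $\mathcal K^*$. The *$\alpha$-regret* and the *total constraint violation* are

$$R_T(\alpha)=\alpha Tf(\mathbf x^*)-\sum_{t=1}^Tf(\mathbf x_t),\qquad C_T=\sum_{t=1}^T\langle\mathbf p,\mathbf x_t\rangle-bT.$$

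## 5 An Algorithm that Overspends to Learn

Algorithm 1 maintains a point $\mathbf z_j$ that approximately respects the budget. Once per epoch, it plays an overshoot of this point and uses the observed gradient for an update.

---

**Algorithm 1** Damped Gradient Ascent with Overshoot

**Input:** epoch length $\ell\in[T]$, a random variable $S\ge1$, a weight $\kappa$ with $|\kappa(S)|\le\bar\kappa$, and $\varepsilon\in(0,1)$.

Set $n=\lceil T/\ell\rceil$, $\eta=r/(\bar\kappa G\sqrt n)$ and $\Lambda=1+\sqrt{2\log(2T/\varepsilon)}$. Choose $\mathbf z_1\in\mathcal K$. Divide the rounds into epochs of length $\ell$, the last possibly shorter. In epoch $j=1,\dots,n$:

1. Draw an independent copy $S_j$ of $S$. In the first round $t$ of the epoch, play $\mathbf x_t=\mathbf z_j^{[S_j]}$ and set
$$\mathbf q_j=\kappa(S_j)\,(\mathbf1-\mathbf x_t/\mathbf a)\circ\tilde\nabla f_t(\mathbf x_t).$$
2. In the other rounds, play $\mathbf z_j$.
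3. If $j<n$, let $\hat{\mathbf p}_j$ be the average of the $j\ell$ observed cost vectors, and let $\gamma_j=rP\Lambda/\sqrt{j\ell}$. Set
$$\mathcal K_j=\{\mathbf x\in\mathcal K:\langle\hat{\mathbf p}_j,\mathbf x\rangle\le b+\gamma_j\},\qquad\mathbf z_{j+1}=\Pi_{\mathcal K_j}(\mathbf z_j+\eta\mathbf q_j).$$
If $\mathcal K_j$ is empty, project onto $\mathcal K$ instead.

---

All actions lie in $\mathcal K$ if $S\equiv1$ or if $\mathcal K$ is up-closed. The next lemma is proved in Appendix C.

**Lemma 3.** *Let Assumptions 1–4 hold, and let $S\equiv1$ or $\mathcal K$ be up-closed. Suppose that*

$$\alpha f(\mathbf y)-f(\mathbf x)\le\big\langle\mathbb E[\kappa(S)\mathcal Df(\mathbf x^{[S]})],\mathbf y-\mathbf x\big\rangle\quad\text{for all }\mathbf x,\mathbf y\in\mathcal K.\tag{1}$$

*Then, with probability at least $1-\varepsilon$,*

$$R_T(\alpha)\le\mathcal O\big(r\bar\kappa G\sqrt{T\ell\log(2/\varepsilon)}\big),\qquad C_T\le rP\big(\ell+4\Lambda\sqrt T+|\{j:S_j>1\}|\big).$$

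**Theorem 1.** *Let Assumptions 1–4 hold. Run Algorithm 1 with $\ell=1$, $S\equiv1$ and $\kappa\equiv\bar\kappa=1-1/m$. With probability at least $1-\varepsilon$,*

$$R_T(\alpha_m)\le\mathcal O\big(rG\sqrt{T\log(2/\varepsilon)}\big),\qquad C_T\le\mathcal O\big(rP\sqrt{T\log(2T/\varepsilon)}\big).$$

*Proof.* Lemma 1 gives (1), so Lemma 3 applies. $\square$

**Theorem 2.** *Let Assumptions 1–4 hold and let $\mathcal K$ be up-closed. For every $\alpha\in(0,\beta_m)$ and $V\in[\sqrt T,T]$, Algorithm 1 can be tuned so that, with probability at least $1-\varepsilon$,*

$$R_T(\alpha)\le\mathcal O\Big(rG\,T\sqrt{\log(2/\varepsilon)/V}\Big),\qquad C_T\le\mathcal O\Big(rP\big(V+\sqrt{T\log(2T/\varepsilon)}\big)\Big).$$

*The constants depend only on $m$ and $\alpha$.*

*Proof.* Take $\theta=\min\{1,\beta_m/\alpha-1\}$. Since $f\ge0$, Lemma 2 gives (1). Apply Lemma 3 with $\ell=\lceil T/V\rceil$, for which $\ell\le2T/V\le2\sqrt T$ and $n\le\lceil V\rceil$. $\square$

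**Remark 1.** Taking $\varepsilon=1/T$ gives bounds in expectation, since $R_T\le rGT$ and $C_T\le rPT$ always hold. If $\mathbf p$ is known, we can start in $\mathcal K^*$ and project onto $\mathcal K^*$. The algorithm of Theorem 1 then respects the budget in every round. That of Theorem 2 has $\mathbb E R_T(\alpha)\le\mathcal O(rGT/\sqrt V)$ and $C_T\le rPV$ for every real $V\in[1,T]$. This is checked at the end of Appendix C.

## 6 Lower Bounds

All hard instances come from one construction. Fix an integer $N\ge3$. A *template* is an $m$-alternating function $\varphi:[0,1]\times[0,N-1]\to\mathbb R_+$ with Lipschitz gradient. Put

$$\varphi_0=\varphi(1/N,1-1/N),\qquad\varphi_1=\varphi(1,0),\qquad\Xi=\partial_u\varphi-\partial_v\varphi.$$

**Coordinates.** Let $k=T^3$, $d=Nk$ and $\mathcal X=[0,d^{-1/2}]^d$. Split $[d]$ into $k$ groups of size $N$. The hidden set $H$ contains one coordinate from each group, chosen uniformly and independently. For $\mathbf x\in\mathcal X$, write $\boldsymbol\xi=\sqrt d\,\mathbf x$ and

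$$u=\frac1k\sum_{i\in H}\xi_i,\qquad v=\frac1k\sum_{i\notin H}\xi_i,\qquad\omega=u+v-1,\qquad\Delta=u-\frac{u+v}N.$$

The overspend $\omega$ does not depend on $H$. The quantity $\Delta$ measures the correlation of the action with $H$. Note that

$$(u,v)=(1/N+\Delta,\ 1-1/N-\Delta)+\omega\,(1/N,\ 1-1/N).\tag{2}$$

**Constraints.** Let $\mathcal K=\{\mathbf x\in\mathcal X:\omega\ge0\}$, which is up-closed. Let $\mathbf p_t\equiv d^{-1/2}\mathbf1$ and $b=1/N$. Since $0\le\omega\le N$ on $\mathcal K$,

$$\sum_t\omega_t=NC_T,\qquad\sum_t\omega_t^2\le N^2C_T.\tag{3}$$

**Utility.** Let the random set $A\subseteq[d]$ contain each $i$ independently with probability $\xi_i$. For a scale $\lambda>0$, define

$$F_H(\boldsymbol\xi)=\mathbb E\,\varphi\big(|A\cap H|/k,\ |A\setminus H|/k\big),\qquad f(\mathbf x)=\lambda F_H(\boldsymbol\xi).$$

The function $F_H$ is multilinear. Its mixed partial derivatives in distinct coordinates are averages of differences of $\varphi$ of the same order. Hence $f$ is $m$-alternating.

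**Feedback.** Let $f_t(\mathbf x)=\mathbf1\{U_t\le f(\mathbf x)\}$, with $U_t$ i.i.d. uniform on $[0,1]$. The gradient estimate is $d^{-1/2}\boldsymbol\sigma$, where the $\sigma_i\in\{-1,1\}$ are fresh independent signs with means

$$\mu_i=\lambda Nk\,\partial_iF_H(\boldsymbol\xi).$$

Choose $\lambda_0>0$ such that $\lambda_0\varphi\le1$ and $\lambda_0N\|\nabla\varphi\|_\infty\le1/2$ everywhere. For $\lambda\le\lambda_0$, this feedback is well defined and unbiased. Assumptions 1–4 hold with $r=G=P=1$.

The learner may know everything except $H$. Lemma 4 shows that it can find $H$ only through the imbalance $\Xi$. Lemma 5 supplies templates whose imbalance is small. The proofs are in Appendices D and E.

**Lemma 4.** *For each template there is a constant $C$ with the following property. For every learner, $\alpha>0$, $\lambda\in(0,\lambda_0]$ and $\delta\in[T^{-1/2},1/N]$,*

$$\frac{\mathbb ER_T(\alpha)}{\lambda T}\ge\alpha\varphi_1-\varphi_0-C\Big(\delta+\frac{\mathbb EC_T}T+\frac{\lambda^2W}{\delta^2}\Big),\qquad W=\mathbb E\sum_{t=1}^T\Xi(u_t,v_t)^2\,\mathbf1\{|\Delta_t|\le\delta\}.\tag{4}$$

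*The expectations include the choice of $H$.*

**Lemma 5.** *For all large $N$ there are templates with the following properties. The bounds on $\Xi$ hold whenever $\omega\ge0$ and $|\Delta|\le1/N$, with constants $C$ depending on $m$ and $N$. The limits are as $N\to\infty$.*

*(i) For each $m\ge3$: $|\Xi|\le C(\Delta^2+\omega)$ and $\varphi_0/\varphi_1\to\alpha_m$.*

*(ii) For $m=3$: $|\Xi|\le C\omega$ and $\varphi_0/\varphi_1\to5/9$.*

*(iii) For each $m\ge2$: $|\Xi|\le C\Delta^2$ and $\varphi_0/\varphi_1\to\beta_m$.*

In the next two theorems, an *instance* satisfies Assumptions 1–4 with $r=G=P=1$. It has an up-closed action set, a known deterministic cost vector and dimension $NT^3$. The constants $c>0$, $N$ and $T_0$ depend only on $m$ and $\alpha$.

**Theorem 3.** *Let $m\ge3$ and $\alpha>\alpha_m$. For every $T\ge T_0$ and every learner, the following hold.*

*(a) If $V\in[1/T,cT]$, then some instance has $\mathbb EC_T>V$ or $\mathbb ER_T(\alpha)\ge cT^{3/4}V^{-1/4}$.*

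*(b) If $m=3$ and $V\in[1,cT]$, then some instance has $\mathbb EC_T>V$ or $\mathbb ER_T(\alpha)\ge cT/\sqrt V$.*

**Theorem 4.** *Let $m\ge2$ and $\alpha>\beta_m$. For every $T\ge T_0$ and every learner, some instance has $\mathbb EC_T>cT$ or $\mathbb ER_T(\alpha)\ge cT$.*

*Proof of Theorems 3 and 4.* Use template (i) for Theorem 3(a), (ii) for Theorem 3(b), and (iii) for Theorem 4. In the last case put $V=cT$. Fix $N$ so large that $\Gamma=\alpha\varphi_1-\varphi_0>0$. We may assume that $\mathbb EC_T\le V$ for every $H$. For a small constant $c_1$, choose $\delta$ and $\lambda$ as below. The bounds on $W$ follow from Lemma 5 and (3).

| Template | $\delta$ | $W$ | $\lambda$ |
|---|---|---|---|
| (i) | $(V/T)^{1/4}$ | $\mathcal O(T\delta^4+V)=\mathcal O(V)$ | $c_1(TV)^{-1/4}$ |
| (ii) | $c_1$ | $\mathcal O(V)$ | $c_1^2V^{-1/2}$ |
| (iii) | $T^{-1/2}$ | $\mathcal O(T\delta^4)=\mathcal O(1/T)$ | $c_1$ |

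In every row, $\lambda\le c_1$ and $\lambda^2W/\delta^2=\mathcal O(c_1^2)$, with a constant depending only on the template. Choose $c_1$ small, then $c$ small, then $T_0$ large. Lemma 4 then applies, and its error term is at most $\Gamma/2$. Thus $\mathbb ER_T(\alpha)\ge\lambda T\Gamma/2$ on average over $H$, and hence for some $H$. Substituting $\lambda$ and decreasing $c$ if necessary gives the three bounds. $\square$

Theorem 3(b) and Remark 1 match.

**Corollary 1.** *Let $m=3$ and $\alpha\in(5/9,3/5)$. Consider all dimensions, up-closed action sets and known cost vectors, with $r=G=P=1$. For $T\ge T_0$ and $V\in[1,cT]$, the minimax expected $\alpha$-regret among learners that guarantee $\mathbb EC_T\le V$ is $\Theta(T/\sqrt V)$.*

**Remark 2.** Theorem 3(a) with $V=1/T$ shows that a learner that never overspends has linear $\alpha$-regret for every $\alpha>\alpha_m$. For $m=2$, this follows from Theorem 4. A learner on the convex action set $\{\omega=0\}$ is such a learner and has the same benchmark. Hence Theorem 2 fails without up-closedness when $m\ge3$.

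**Remark 3.** At the violation level $V=\Theta(T^{3/4})$ of [12], every ratio above $\alpha_m$ costs regret $\Omega(T^{9/16})$. In the setting of Corollary 1, the exact rate is $T^{5/8}$. In our instances the budget equals the minimum spend, which [12] allows. We make no such claim under a fixed positive Slater margin.

## 7 Conclusions

For $m$-alternating utilities with $m\ge3$, a long-term budget permits a strictly better dimension-free semi-bandit ratio than a per-round budget. On up-closed sets the threshold rises from $\alpha_m$ to $\beta_m$. With sublinear violation, the price is that regret $\mathcal O(\sqrt T)$ is no longer possible. We determined this price for $m=3$. For $m\ge4$, it remains open where it lies between $T^{3/4}V^{-1/4}$ and $TV^{-1/2}$.

## References

[1] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

[2] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.

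[3] G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[4] W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang. Higher order monotonicity and submodularity of influence in social networks: from local to global. arXiv:1803.00666.

[5] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 1954.

[6] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. *STOC*, 2011.

[7] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.

[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

[9] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 2020.

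[10] H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.

[11] M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.

[12] G. Nie, V. Aggarwal, and C. J. Quinn. Gradient methods for online DR-submodular maximization with stochastic long-term constraints. *NeurIPS*, 2024.

[13] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*, 2024.

[14] M. Pedramfar and V. Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

[15] M. Pedramfar, C. J. Quinn, and V. Aggarwal. A unified approach for maximizing continuous DR-submodular functions. *NeurIPS*, 2023.

[16] P. S. Raut, O. Sadeghi, and M. Fazel. Online DR-submodular maximization: minimizing regret and constraint violation. *AAAI*, 2021.

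[17] O. Sadeghi, P. Raut, and M. Fazel. A single recipe for online submodular maximization with adversarial or stochastic constraints. *NeurIPS*, 2020.

[18] D. Sarkar, S. Mukhopadhyay, and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992.

[19] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

[20] R. E. Williamson. Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, 1956.

[21] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.

## A Proof of Lemma 1

We begin with reductions that also apply to Lemma 2. Both inequalities are invariant under rescaling the coordinates, so let $\mathcal X=[0,1]^d$.

We may assume that $f$ is a polynomial. Indeed, its tensor-product Bernstein polynomials are nonnegative and converge to $f$ in $C^1$. Their partial derivatives are nonnegative combinations of differences of $f$ of the same order, so they are $m$-alternating.

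By continuity, we may also assume that $\mathbf x\in[0,1)^d$. Then $\mathbf x^{[s]}=\mathbf1-e^{-s\mathbf w}$, where $w_i=-\log(1-x_i)\ge x_i$.

For any $\mathbf w\succeq\mathbf0$, $s\ge0$ and $u\in[0,1]$, define

$$\Phi(s,u)=f\big(\mathbf1-e^{-s\mathbf w}\circ(\mathbf1-u\mathbf y)\big),\quad h_0=\Phi(\cdot,0),\quad h_1=\Phi(\cdot,1),\quad\mathbf g(s)=\mathcal Df(\mathbf1-e^{-s\mathbf w}).$$

We have $h_1(0)=f(\mathbf y)$ and $h_0'=\langle\mathbf g,\mathbf w\rangle$.

**Lemma 6.** *The functions $h_0,h_1$ are nonnegative and $m$-alternating. Moreover:*

*(i) $(-1)^j(h_1-h_0)^{(j)}\ge0$ and $(-1)^j\mathbf g^{(j)}\succeq\mathbf0$ for $0\le j\le m-1$;*

*(ii) $(-1)^j(h_1-h_0)^{(j)}\le(-1)^j\langle\mathbf g^{(j)},\mathbf y\rangle$ for $0\le j\le m-2$.*

*Proof.* Every partial derivative of order $j\ge1$ of $1-e^{-sw_i}(1-uy_i)$ has weak sign $(-1)^{j-1}$. By the chain rule, a derivative of $\Phi$ of order $j\le m$ is a sum of products. Each product consists of a derivative of $f$ of some order $l\le j$ and of $l$ inner derivatives whose orders add up to $j$. Its sign is $(-1)^{l-1}(-1)^{j-l}=(-1)^{j-1}$. So $\Phi$ is $m$-alternating.

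It follows that $u\mapsto(-1)^j\partial_s^j\Phi(s,u)$ is nondecreasing for $j\le m-1$ and concave for $j\le m-2$. Its derivative at $u=0$ is $(-1)^j\langle\mathbf g^{(j)}(s),\mathbf y\rangle$. This gives (i) and (ii), where we take $\mathbf y=\mathbf e_i$ for the claim about $\mathbf g$. $\square$

We now prove Lemma 1. In this appendix, write $n=m-1$, $c=1-1/m$ and $\alpha=\alpha_m=1-c^n$. Bernoulli's inequality gives $1/2\le\alpha\le c$. It suffices to show that

$$J:=(1-c)h_0(1)-c\,h_0'(1)+c\,h_1(1)-\alpha h_1(0)\ge0.\tag{5}$$

Indeed, (5), Lemma 6 and $\mathbf w\succeq\mathbf x$ give

$$\alpha f(\mathbf y)-f(\mathbf x)\le c\big(h_1(1)-h_0(1)-h_0'(1)\big)\le c\langle\mathbf g(1),\mathbf y-\mathbf w\rangle\le c\langle\mathbf g(1),\mathbf y-\mathbf x\rangle.$$

For $m=2$, we have $2J=(h_0(1)-h_0'(1))+(h_1(1)-h_1(0))$. This is nonnegative because $h_0$ is concave and nonnegative and $h_1$ is nondecreasing. From now on let $m\ge3$.

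Each $h_i$ is a constant plus finitely many decaying exponentials. Put $\pi_i=(-1)^{n-1}h_i^{(n)}/n!$. By Lemma 6, these functions are nonincreasing and $0\le\pi_1\le\pi_0$. For $z>0$, let $\tau_i(z)$ be the length of the interval $\{\tau\ge0:\pi_i(\tau)>z\}$, so that $\tau_1\le\tau_0$. Repeated integration by parts and Fubini's theorem give

$$h_i(\infty)-h_i(s)=\int_s^\infty n(\tau-s)^{n-1}\pi_i(\tau)\,d\tau=\int_0^\infty(\tau_i(z)-s)_+^n\,dz.\tag{6}$$

Since $h_1(\infty)\ge h_0(\infty)$ and $h_0(0)\ge0$, equation (6) implies $h_1(0)\ge\int(\tau_0^n-\tau_1^n)\,dz$. Therefore

$$\begin{aligned}J&\ge(1-c)\big(h_0(1)-h_0(0)\big)-c\,h_0'(1)+c\big(h_1(1)-h_1(0)\big)+(c-\alpha)h_1(0)\\&\ge\int_0^\infty\big[A(\tau_0(z))+B(\tau_1(z))\big]\,dz,\end{aligned}$$

where

$$A(\tau)=(1-\alpha)\tau^n-(1-c)(\tau-1)_+^n-cn(\tau-1)_+^{n-1},\qquad B(\tau)=\alpha\tau^n-c(\tau-1)_+^n.$$

We need three facts.

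*First, $A\ge0$ everywhere, and $A$ is nondecreasing on $[m,\infty)$.* Nonnegativity is clear for $\tau\le1$. For $\tau\ge1$, we have $A(\tau)=\tau^n(1-\alpha-\psi(1/\tau))$, where

$$\psi(t)=(1-c)(1-t)^n+cnt(1-t)^{n-1},\qquad\psi'(t)=n(m-2)(1-t)^{n-2}(1/m-t).$$

So $\psi$ increases on $[0,1/m]$, and its maximum on $[0,1]$ is $\psi(1/m)=c^n=1-\alpha$. Both claims follow.

*Second, $B\ge0$ on $[0,m]$.* On this interval, $(\tau-1)_+^n\le c^n\tau^n=(1-\alpha)\tau^n\le\alpha\tau^n$.

*Third, $A+B\ge0$ on $[1,\infty)$.* The sum equals $\tau^n-(\tau-1)^n-cn(\tau-1)^{n-1}$, which is nonnegative by convexity.

If $\tau_1\le m$, both $A(\tau_0)$ and $B(\tau_1)$ are nonnegative. Otherwise $A(\tau_0)+B(\tau_1)\ge A(\tau_1)+B(\tau_1)\ge0$. This proves (5). $\square$

## B Proof of Lemma 2

We keep the reductions and the functions $h_0,h_1,\mathbf g$ of Appendix A. Put

$$E=\sum_{i=0}^{m-1}\frac1{i!},\qquad c_j=\frac1E\sum_{i=j+1}^{m-1}\frac1{i!}\quad(0\le j\le m-1).$$

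Then $c_0=\beta_m$, $c_{m-1}=0$ and $c_{j-1}-c_j=1/(E\,j!)$. Also $c_j\le c_0/j!$, because $(j+l)!\ge j!\,l!$. For $s\ge1$, define

$$\mathbf Q(s)=\sum_{j=0}^{m-2}c_j(-s)^j\mathbf g^{(j)}(s).$$

Lemma 6(i) gives $\mathbf Q(s)\succeq\mathbf0$.

Let $A_j=(-1)^{j-1}h_0^{(j)}(1)\ge0$ and $B_j=(-1)^{j-1}h_1^{(j)}(1)\ge0$. Expand $h_0(0)$ and $h_1(0)$ around $1$. The Taylor remainders of order $m$ are nonpositive, so

$$h_0(1)\ge\sum_{j=1}^{m-1}\frac{A_j}{j!},\qquad h_1(1)\ge f(\mathbf y)+\sum_{j=1}^{m-1}\frac{B_j}{j!}.\tag{7}$$

By Lemma 6(ii), the identity $h_0'=\langle\mathbf g,\mathbf w\rangle$ and $c_{m-1}=0$,

$$\langle\mathbf Q(1),\mathbf y\rangle\ge c_0\big(h_1(1)-h_0(1)\big)+\sum_{j=1}^{m-1}c_j(A_j-B_j),\qquad\langle\mathbf Q(1),\mathbf w\rangle=\sum_{j=1}^{m-1}c_{j-1}A_j.$$

Subtracting, and using (7) and $c_0+1/E=1$, we obtain

$$\begin{aligned}\langle\mathbf Q(1),\mathbf y-\mathbf w\rangle&\ge c_0f(\mathbf y)+\sum_{j=1}^{m-1}\Big(\frac{c_0}{j!}-c_j\Big)B_j-c_0h_0(1)-\frac1E\sum_{j=1}^{m-1}\frac{A_j}{j!}\\&\ge\beta_mf(\mathbf y)-h_0(1).\end{aligned}$$

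This holds for every $\mathbf w\succeq\mathbf0$. Replacing $\mathbf w$ by $s\mathbf w$ turns $\mathbf Q(1)$ into $\mathbf Q(s)$ and $h_0(1)$ into $h_0(s)$. For $s\in[1,1+\theta]$ we have $s\mathbf w\succeq\mathbf x$. We also have $h_0(s)\le sh_0(1)\le(1+\theta)f(\mathbf x)$, since $h_0$ is concave and nonnegative. Hence

$$\beta_mf(\mathbf y)-(1+\theta)f(\mathbf x)\le\langle\mathbf Q(s),\mathbf y-\mathbf x\rangle.\tag{8}$$

It remains to remove the derivatives of $\mathbf g$. Let $\rho(s)$ be the multiple of $(s-1)^m(1+\theta-s)^m$ with $\mathbb E\rho(S)=1$, and define

$$\kappa(s)=\frac1{1+\theta}\sum_{j=0}^{m-2}c_j\frac{d^j}{ds^j}\big(s^j\rho(s)\big).\tag{9}$$

Since $\rho$ vanishes to order $m$ at both endpoints, integration by parts gives

$$\mathbb E[\rho(S)\mathbf Q(S)]=(1+\theta)\,\mathbb E[\kappa(S)\mathbf g(S)].$$

Multiply (8) by $\rho(s)\ge0$, average over $s$, and divide by $1+\theta$. As $\mathbf g(s)=\mathcal Df(\mathbf x^{[s]})$, this is the claim. $\square$

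## C Proof of Lemma 3

**Estimating the cost.** We have $\mathbb E\|\hat{\mathbf p}_j-\mathbf p\|\le P/\sqrt{j\ell}$, and changing one sample changes this norm by at most $2P/(j\ell)$. By McDiarmid's inequality and a union bound, with probability at least $1-\varepsilon/2$,

$$r\|\hat{\mathbf p}_j-\mathbf p\|\le\gamma_j\quad\text{for all }j<n.$$

On this event, $\mathbf x^*\in\mathcal K_j$ and $\langle\mathbf p,\mathbf z_{j+1}\rangle\le b+2\gamma_j$ for all $j<n$.

**Violation.** Playing $\mathbf z_j$ throughout each epoch would give violation at most

$$\ell rP+2\ell\sum_{j<n}\gamma_j\le rP(\ell+4\Lambda\sqrt T).$$

Each round with $S_j>1$ adds at most $rP$.

**Regret.** Since $\mathbf x^*\in\mathcal K_j$, we have $\|\mathbf z_{j+1}-\mathbf x^*\|\le\|\mathbf z_j+\eta\mathbf q_j-\mathbf x^*\|$. Squaring and telescoping, with $\|\mathbf q_j\|\le\bar\kappa G$, gives

$$\sum_{j<n}\langle\mathbf q_j,\mathbf x^*-\mathbf z_j\rangle\le\frac{r^2}{2\eta}+\frac{\eta n\bar\kappa^2G^2}2=r\bar\kappa G\sqrt n.\tag{10}$$

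Let $\bar{\mathbf q}_j$ be the conditional mean of $\mathbf q_j$ given the earlier epochs. The terms $\langle\bar{\mathbf q}_j-\mathbf q_j,\mathbf x^*-\mathbf z_j\rangle$ are martingale differences bounded by $2r\bar\kappa G$. By Azuma's inequality, their sum over $j<n$ is at most $r\bar\kappa G\sqrt{8n\log(2/\varepsilon)}$ with probability at least $1-\varepsilon/2$.

By monotonicity and (1), each round of epoch $j$ contributes at most $\langle\bar{\mathbf q}_j,\mathbf x^*-\mathbf z_j\rangle$ to the regret. The last epoch contributes at most $\ell r\bar\kappa G$ in total. Thus

$$R_T(\alpha)\le\ell r\bar\kappa G\big(\sqrt n+\sqrt{8n\log(2/\varepsilon)}+1\big).$$

Finally, $\ell\sqrt n\le\sqrt{2T\ell}$. $\square$

**Known costs (Remark 1).** If we start in $\mathcal K^*$ and project onto it, then (10) holds surely, and the martingale has mean zero. So $\mathbb ER_T(\alpha)\le2r\bar\kappa G\sqrt{2T\ell}$. Only rounds with $S_j>1$ can cost more than $b$. With $\ell=\lceil T/\lfloor V\rfloor\rceil\le 4T/V$, there are at most $V$ such rounds.

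## D Proof of Lemma 4

Constants in this appendix depend only on the template.

The two random arguments of $\varphi$ in the definition of $F_H$ have means $u,v$ and variances at most $N/k$. The quantity $k\,\partial_iF_H$ is the expectation of a difference quotient of $\varphi$ with step $1/k$. Since $\varphi$ and $\nabla\varphi$ are Lipschitz, uniformly in $\boldsymbol\xi$,

$$F_H(\boldsymbol\xi)=\varphi(u,v)+\mathcal O(k^{-1/2}),\qquad k\,\partial_iF_H(\boldsymbol\xi)=\partial_v\varphi(u,v)+\mathbf1\{i\in H\}\,\Xi(u,v)+\mathcal O(k^{-1/2}).\tag{11}$$

**One round.** We define a reference feedback distribution $Q$ that depends on neither $H$ nor the action. The reward is a fair bit. Independently, $\mu$ is drawn uniformly from the $k+1$ points $0,\frac1{2k},\dots,\frac12$, and the $d$ signs are i.i.d. with mean $\mu$.

Let $P_{H,\mathbf x}$ be the true feedback distribution, and let $\bar\mu$ be a grid point nearest to $\lambda N\partial_v\varphi(u,v)\in[0,1/2]$. The mixture $Q$ is at least $1/(k+1)$ times its component with mean $\bar\mu$. The KL divergence from a sign with mean $\mu_i$ to one with mean $\bar\mu$ is at most their $\chi^2$ divergence, which is $(\mu_i-\bar\mu)^2/(1-\bar\mu^2)$. Hence, by (11),

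$$\mathrm{KL}(P_{H,\mathbf x}\|Q)\le\log2+\log(k+1)+\frac43\sum_{i=1}^d(\mu_i-\bar\mu)^2\le C\big(\log T+k\lambda^2\,\Xi(u,v)^2\big).\tag{12}$$

**All rounds.** Let $\tau$ be the first round with $|\Delta_t|>\delta$, and let $\mathcal B=\{\tau\le T\}$. Consider three joint laws of $H$ and the transcript:

- $\mathbb P$ uses the true feedback in every round.
- $\bar{\mathbb P}$ uses the true feedback in rounds $t<\tau$, and $Q$ from round $\tau$ on.
- $\mathbb Q$ uses $Q$ in every round.

The first two laws agree up to and including the action of round $\tau$, so $\mathbb P(\mathcal B)=\bar{\mathbb P}(\mathcal B)$. The chain rule and (12) give

$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb Q)\le C(T\log T+k\lambda^2W).$$

Under $\mathbb Q$, the actions are independent of $H$. For a fixed action, $u$ is an average of $k$ independent variables in $[0,1]$, and $\Delta=u-\mathbb Eu$. Hoeffding's inequality and $k\delta^2\ge T^2\ge\log(2T)$ yield

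$$\mathbb Q(\mathcal B)\le2Te^{-2k\delta^2}\le e^{-k\delta^2}.$$

Data processing gives the Fano-type inequality $\bar{\mathbb P}(\mathcal B)\log(1/\mathbb Q(\mathcal B))\le\mathrm{KL}(\bar{\mathbb P}\|\mathbb Q)+\log2$ (see [9]). Therefore

$$\mathbb P(\mathcal B)\le C\Big(\frac{\log T}T+\frac{\lambda^2W}{\delta^2}\Big)\le C\Big(\delta+\frac{\lambda^2W}{\delta^2}\Big).\tag{13}$$

**Rewards.** The action with $\boldsymbol\xi=\mathbf1_H$ lies in $\mathcal K^*$, so $f(\mathbf x^*)\ge\lambda\varphi_1$. By (2) and (11),

$$f(\mathbf x_t)\le\lambda\big(\varphi_0+C(|\Delta_t|+\omega_t+k^{-1/2})\big).$$

Here $k^{-1/2}\le\delta$. Also $\mathbb E|\Delta_t|\le\delta+\mathbb P(\mathcal B)$, because $|\Delta_t|\le1$. Summing over $t$ and applying (3) and (13) proves (4). $\square$

## E Proof of Lemma 5

Call $D$ *$m$-monotone* if $D\ge0$ and $-D$ is $m$-alternating. For a $C^{m-2}$ function of one variable, the following two conditions suffice:

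- $(-1)^jD^{(j)}\ge0$ for $0\le j\le m-2$;
- $(-1)^{m-2}D^{(m-2)}$ is nonincreasing and convex.

This follows by writing differences as iterated integrals of derivatives. A product $D_1(u)D_2(v)$ of $m$-monotone functions is $m$-monotone, since its differences factor.

**Template (i).** Let $R(v)=(1-v/m)_+^{m-1}$, which is $m$-monotone and has a Lipschitz derivative for $m\ge3$. For any $\nu_1,\nu_2>0$, the function

$$\varphi(u,v)=1-(1-u)R(v)+\nu_1\big(1-(1-u)^N\big)+\nu_2v$$

is a template. On the line $u+v=1$, direct differentiation gives

$$\Xi(u,1-u)=\chi(u)+\nu_1N(1-u)^{N-1}-\nu_2,\qquad\chi(u)=u\Big(\frac{m-1+u}m\Big)^{m-2}.$$

Choose

$$\nu_1=\frac{\chi'(1/N)}{N(N-1)(1-1/N)^{N-2}},\qquad\nu_2=\chi(1/N)+\nu_1N(1-1/N)^{N-1}.$$

Both are positive, and the polynomial $\Xi(u,1-u)$ now has a zero of order at least two at $u=1/N$. By (2) and the Lipschitz continuity of $\Xi$, we get $|\Xi|\le C(\Delta^2+\omega)$.

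Since $\nu_1=\mathcal O(N^{-2})$ and $\nu_2=\mathcal O(N^{-1})$, we have $\varphi_1\to1$ and $\varphi_0\to1-R(1)=\alpha_m$.

**Template (ii).** Let $L(u)=4/(2+u)^2$ on $[0,2/N]$, and continue $L$ to $[0,1]$ by its tangent at $2/N$. Then

$$L(1)=\frac{3L(2/N)}{N+1}\in(0,3/N).$$

The function $-L'$ is positive, nonincreasing, convex and Lipschitz. So $L$ is $3$-monotone, and

$$\varphi(u,v)=1-L(u)(1-v/3)_+^2$$

is a template.

For $u\in[0,2/N]$ we have $\varphi(u,1-u)=5/9$, so $\Xi(u,1-u)=0$. By (2), $|\Xi|\le C\omega$ whenever $|\Delta|\le1/N$. Finally, $\varphi_0=5/9$ and $\varphi_1=1-L(1)\to1$.

**Template (iii).** Let $N>m$, and write $U=1-u$, $Z=1-v/(N-1)$ and $v_0=1-2/N$. For $j\in\{N-1,N\}$, let $M_j(v)=Z^j$ for $v\ge v_0$. For $v\le v_0$, let $M_j$ be the Taylor polynomial of $Z^j$ at $v_0$ of degree $m-1$.

The derivatives of $M_j$ of orders $0,\dots,m-1$ alternate in sign on both pieces. Moreover, $(-1)^{m-2}M_j^{(m-2)}$ is a convex nonincreasing function continued to the left by its tangent. So $M_j$ is $m$-monotone, and its derivative is Lipschitz. Hence

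$$D(u,v)=\frac{N-1}{N^2}M_N(v)+\frac{N-1}N\,U\,M_{N-1}(v)+\frac{U^N}{N^2},\qquad\varphi=D(0,0)-D$$

defines a template. (For prime $N$, the three weights are the probabilities that a random affine function over $\mathbb F_N$ has $0$, $1$ or $N$ zeros. Pairwise independence motivates this choice.)

If $\omega\ge0$ and $|\Delta|\le1/N$, then $v\ge v_0$ by (2). In this region,

$$\partial_u\varphi=\frac{N-1}NZ^{N-1}+\frac{U^{N-1}}N,\qquad\partial_v\varphi=\frac{Z^{N-1}}N+\frac{N-1}NUZ^{N-2},$$

and therefore

$$\Xi=\frac1N\Big(U^{N-1}-Z^{N-1}-(N-1)Z^{N-2}(U-Z)\Big).$$

Taylor's theorem gives $|\Xi|\le N(U-Z)^2$. Since $Z-U=N\Delta/(N-1)$, we conclude that $|\Xi|\le C\Delta^2$.

As $N\to\infty$, we have $M_j^{(i)}(v_0)\to(-1)^i/e$ for each $i\le m-1$. Hence $M_j(0)\to E/e$, where $E=\sum_{i<m}1/i!$. It follows that

$$D(0,0)\to E/e,\qquad D(1,0)\to0,\qquad D(1/N,1-1/N)=(1-1/N)^N\to1/e.$$

Thus $\varphi_0/\varphi_1\to(E-1)/E=\beta_m$. $\square$
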